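\documentclass[twocolumn,amsthm]{autart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ux}{\underline{x}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\begin{frontmatter}

\title{On the global behavior of mixed monotone embeddings of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies what global polynomial decomposition functions can prove about a continuous-time polynomial system. Suppose that the system has $n$ states, degree at most $d$, and a strongly connected interaction graph, and let $m$ be the largest odd integer not exceeding $d$. It is shown that every polynomial decomposition function of degree greater than $m^n$ yields an embedding system with finite escape, and that this bound is sharp. For such systems with rational coefficients, it is decidable whether some polynomial decomposition function, of any degree, yields a forward complete or a globally asymptotically stable embedding. A planar example shows that all polynomials can fail to prove global stability when the tight decomposition function succeeds. Denominators of the form $(1+x_i^2)^\nu$ remove this obstruction. If the components of the vector field have odd degree and some decomposition function proves global stability with a margin, then global stability is also proved by a rational decomposition function with these denominators, whose monotonicity is certified by Gram matrices.
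\end{abstract}

\end{frontmatter}

\section{Introduction}

A decomposition function separates the increasing and decreasing effects in a vector field. It defines a monotone system with twice as many states, called the embedding system, whose state is a box. One trajectory of the embedding system encloses all trajectories of the original system that start in the initial box. This gives over-approximations of reachable sets \cite{coogan}. When every box shrinks to a point, it also gives a proof of global stability \cite{ess,smith08}.

The smallest boxes come from the tight decomposition function \cite{yangozay,adc}, but evaluating it requires global optimization. Formulas that are easier to evaluate can be derived from Jacobian bounds \cite{ymo,khaj}, which for polynomials are usually available only on bounded sets, or by piecewise constructions \cite{abatecoogan}. Tahir \cite{tahir} proved that every polynomial has a decomposition function that is itself a polynomial and is valid on the whole space. His construction is based on Gram matrices. He observed in an example that the enclosure loosens away from the origin, and he asked for tighter decomposition functions and for better multivariate constructions.

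The main reason to want a global decomposition function is to draw global conclusions. For that purpose the embedding system should at least be forward complete, that is, no box should become infinite in finite time. By analogy with sum of squares methods, one might expect that raising the degree eventually recovers whatever the tight decomposition function proves with a margin. The tight decomposition function can indeed be approximated on every bounded set (Lemma \ref{l:density}). Globally, the expectation turns out to be false.

This paper identifies the obstruction and shows how to remove it. There are three main results, all for continuous-time systems on $\RR^n$.
\begin{enumerate}
\item \emph{A sharp degree bound} (Theorem \ref{t:degree}). If the interaction graph is strongly connected, then forward completeness bounds the degree of a polynomial decomposition function. Quadratic systems are classified without any assumption on the graph: only cascades of affine systems have a forward complete polynomial embedding.
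\item \emph{Exact algebraic tests} (Theorems \ref{t:escape} and \ref{t:gas}). Finite escape is characterized for all semialgebraic decomposition functions. Global stability is characterized for polynomial ones when the graph is strongly connected. For such graphs and rational coefficients, the existence of a suitable polynomial decomposition function is therefore decidable.
\item \emph{A converse theorem} (Theorem \ref{t:converse}). Suppose that the components of the vector field have odd degree and that some decomposition function proves global stability with a margin. Then global stability is proved by one of the form $P_i(x,y)/(1+x_i^2)^\nu$ with Gram matrix certificates. Examples show that neither the denominators nor the margin can be omitted.
\end{enumerate}

The closest analogues are in converse Lyapunov theory, where a globally stable polynomial system need not have a polynomial Lyapunov function \cite{akp,zzg}. Global asymptotic stability itself is undecidable for polynomial systems \cite{sll}. The denominators play a role similar to that of the uniform denominators in Hilbert's seventeenth problem \cite{reznick95}.

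\section{Preliminaries}
\subsection{Notation}
Inequalities between vectors are element-wise, and $u\ll v$ means that $u_k<v_k$ for every $k$. The words increasing and decreasing are used in the weak sense. The vector of ones is $\one$, the $i$th canonical basis vector is $e_i$, and $\|\cdot\|$ is the maximum norm. For $t\in\RR$, let $t^+=\max(t,0)$, $t^-=\max(-t,0)$, and $\langle t\rangle=\sqrt{1+t^2}$.

For an index set $S$, the corresponding subvector of $z$ is $z_S$. Given $F:\RR^N\to\RR^N$, $v\in\RR^S$, and $p\in\RR$, the symbol $F_S(v,p\one)$ denotes $F_S$ evaluated at the point with $z_S=v$ and all other coordinates equal to $p$.

\subsection{Polynomials and semialgebraic functions}
The Newton polytope of a polynomial is the convex hull of the exponents of its monomials. A monomial whose exponent is a vertex of this polytope is called a \emph{vertex monomial}. A polynomial is a sum of squares (SOS) if and only if it has a positive semidefinite Gram matrix. The following result will supply such matrices.

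\begin{proposition}[Lasserre and Netzer \cite{ln}]\label{p:ln}
Let the polynomial $p$ be nonnegative on $[-1,1]^q$ and let $\sigma>0$. Then $p(u)+\sigma(1+\sum_{j=1}^q u_j^{2M})$ is SOS for all sufficiently large integers $M$.
\end{proposition}

Two standard facts from real algebraic geometry are also used \cite{bcr}. First, first-order formulas over the ordered field $\RR$ define semialgebraic sets, and sentences with rational coefficients are decidable. Second, suppose that a semialgebraic condition on $(r,v)$ has a solution $v\ge r\one$ for every large $r$. Then a solution $v(r)$ can be chosen semialgebraically. Its Puiseux expansion shows that it is $C^1$ for large $r$ and that, for some $W>0$,
\begin{align}
\tfrac12 v(r)\le r\,v'(r)\le W v(r)\quad\text{for all large } r.\label{e:puiseux}
\end{align}

\subsection{Cooperative systems}
A locally Lipschitz map $F:\RR^N\to\RR^N$ is \emph{cooperative} if $F_k$ is increasing in $z_l$ whenever $l\ne k$. Such maps obey the comparison principle \cite{smith95}: if $\dot u\le F(u)$, $\dot v\ge F(v)$, and $u(0)\le v(0)$, then $u(t)\le v(t)$ while both exist. Moreover, the solution of $\dot z=F(z)$ starting at $z_0$ is increasing if $F(z_0)\ge0$ and decreasing if $F(z_0)\le 0$.

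The next lemma shows that if the coordinates cannot all grow quickly at the same point, then some group of them grows slowly regardless of the others.

\begin{lemma}\label{l:descent}
Let $F$ be cooperative and let $C\ge0$. Suppose that, for some $a_0$, no $z\ge a_0\one$ satisfies $F(z)\ge Cz$. Then there is a nonempty index set $V$ with the following property: for every $a$, some $v\in\RR^V$ with $v\ge a\one$ satisfies
\begin{align}
F_V(v,p\one)\le Cv\quad\text{for all }p\in\RR.\label{e:slow}
\end{align}
\end{lemma}
\begin{proof}
Fix $a\ge a_0$ and $M>a$. Let $\Omega$ be the set of $z\in[a,M]^N$ such that, for each $k$, either $z_k=M$ or $F_k(z)\le Cz_k$. This set is compact and contains $M\one$. Let $z^M$ minimize $\sum_k z_k$ over $\Omega$.

By hypothesis, $F_k(z^M)<Cz^M_k$ for some $k$. Lowering this coordinate slightly preserves the strict inequality and does not increase any other component of $F$. Minimality therefore forces $z^M_k=a$.

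Let $M\to\infty$ along a sequence for which $z^M$ converges in $[a,\infty]^N$. The set $V$ of coordinates with a finite limit is nonempty. Call that limit $v$. For fixed $p$ and large $M$, the coordinates in $V$ are below $M$ and the others are above $p$. Hence
\begin{align*}
F_V(z^M_V,p\one)\le F_V(z^M)\le Cz_V^M,
\end{align*}
and \eqref{e:slow} follows in the limit. There are finitely many index sets, so one of them occurs for arbitrarily large $a$.
\end{proof}

\section{Background on Mixed Monotonicity}
Throughout, $f:\RR^n\to\RR^n$ is a polynomial vector field. Its \emph{interaction graph} has an edge $j\to i$ when $j\neq i$ and $f_i$ depends on $x_j$. The field is called \emph{strongly connected} if this graph is strongly connected.

\begin{definition}[cf. Definition 1 in \cite{adc}]\label{d:mm}
A locally Lipschitz map $g:\RR^n\times\RR^n\to\RR^n$ is a \emph{decomposition function} for $\dot x=f(x)$ if
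\begin{enumerate}
\item $g(x,x)=f(x)$ for all $x$;
\item $g_i(x,y)$ is increasing in $x_j$ for all $j\ne i$; and
\item $g_i(x,y)$ is decreasing in $y_j$ for all $j$.
\end{enumerate}
\end{definition}

No monotonicity of $g_i$ in $x_i$ is required in continuous time. The decomposition functions of \cite{tahir}, applied to each $f_i$, are a special case. The \emph{embedding system} of $g$ is
\begin{align}
\dot{\ox}=g(\ox,\ux),\qquad \dot{\ux}=g(\ux,\ox).\label{e:emb}
\end{align}
In the coordinates $z=(\ox,-\ux)\in\RR^{2n}$, it is written $\dot z=F(z)$, and $F$ is cooperative. A larger $z$ corresponds to a larger box.

Exchanging $\ox$ and $\ux$ maps solutions to solutions. By comparison, the set of boxes $\mathcal{B}=\{z:\ux\le\ox\}$ is therefore forward invariant. Note also that
\begin{align}
z\in\mathcal{B}\text{ and }z\le\zeta\quad\Longrightarrow\quad\|z\|\le\|\zeta\|.\label{e:above}
\end{align}

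The function $g$ is called \emph{complete} if every solution of \eqref{e:emb} that starts in $\mathcal{B}$ exists for all $t\ge0$. It is called \emph{stable} if, in addition, $f(0)=0$ and the origin is globally asymptotically stable for \eqref{e:emb} on $\mathcal{B}$. A stable $g$ proves global asymptotic stability of $\dot x=f(x)$.

When $f(0)=0$, cooperativity gives
\begin{align}
F_k(z)\ge0\quad\text{if }z\ge0\text{ and }z_k=0.\label{e:face}
\end{align}
A point $z\ge0$ with $z\ne0$ and $F(z)\ge0$ is called an \emph{expanding box}. The following standard argument (cf. \cite{smith08,rkw}) is included for convenience.

\begin{lemma}\label{l:stable}
Let $f(0)=0$.
\begin{enumerate}
\item If $g$ is stable, then it has no expanding box.
\item Suppose that $0$ is the only zero of $F$ in $\{z\ge0\}$ and that, for every $a$, some $z\ge a\one$ satisfies $F(z)\le0$. Then $g$ is stable.
\end{enumerate}
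\end{lemma}
\begin{proof}
The solution from an expanding box is increasing, which proves the first claim.

For the second, let $\zeta(t)$ be the solution from a point $z\gg0$ with $F(z)\le0$. It is decreasing and nonnegative, so it converges to a zero of $F$, which must be $0$. Every point of $\mathcal{B}$ lies below such a $z$. Comparison and \eqref{e:above} then give completeness and global attraction.

Furthermore, $\dot\zeta_k\ge F_k(\zeta_ke_k)\ge-L\zeta_k$ for some $L$, so $\zeta(t)\gg0$ for all $t$. The sets $\{z'\in\mathcal{B}:z'\le\zeta(t)\}$ are thus forward invariant neighborhoods of $0$ in $\mathcal{B}$ that shrink to $0$. This proves Lyapunov stability.
\end{proof}

\subsection{The tight decomposition function}
Let $\opt^{(a,b)}_s$ denote minimization over $s\in[a,b]$ if $a\le b$, and maximization over $s\in[b,a]$ otherwise. Following \cite{yangozay}, a polynomial $h$ on $\RR^q$ is assigned the function
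\begin{align*}
h^*(\xi,\eta)=\opt_{s_1}^{(\xi_1,\eta_1)}\cdots\opt_{s_q}^{(\xi_q,\eta_q)}h(s).
\end{align*}

\begin{lemma}\label{l:slopes}
Let $R\subset\RR^q$ be a box. On $R\times R$, the difference quotients of $h^*$ in $\xi_j$ lie between the minimum and the maximum of $(\partial_jh)^+$ on $R$. Those of $-h^*$ in $\eta_j$ lie between the minimum and the maximum of $(\partial_jh)^-$ on $R$.
\end{lemma}
\begin{proof}
Let a univariate function $\varphi$ have difference quotients in $[\alpha,\beta]$. In each of the regions $a\le b$ and $a\ge b$, raising $a$ by $\tau$ raises $\opt^{(a,b)}\varphi$ by at least $0$ and at most $\beta^+\tau$. If $\alpha>0$, then $\opt^{(a,b)}\varphi=\varphi(a)$. So the quotients in $a$ lie in $[\alpha^+,\beta^+]$. The reflection $s\mapsto-s$ gives the corresponding statement for $b$.

Each operator $\opt$ preserves order and commutes with the addition of constants. Hence the operators for the other variables preserve bounds on difference quotients, whether they are applied before or after the $j$th one.
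\end{proof}

Let $y^{[i]}$ be the vector $y$ with its $i$th entry replaced by $x_i$. By Lemma \ref{l:slopes},
\begin{align*}
g_i^*(x,y)=f_i^*(x,y^{[i]})
\end{align*}
defines a semialgebraic decomposition function. On ordered pairs it is the tight decomposition function of \cite{adc}: $g_i^*(\ox,\ux)$ is the maximum of $f_i$ on the face $x_i=\ox_i$ of the box, and $g_i^*(\ux,\ox)$ is the minimum on the opposite face. Let $F^*$ be its embedding field. Definition \ref{d:mm} implies that every decomposition function satisfies
\begin{align}
F^*\le F\quad\text{on }\mathcal{B}.\label{e:tightest}
\end{align}

\section{Finite Escape of Embedding Systems}
The following theorem reduces finite escape to a system of inequalities. It covers polynomial and rational decomposition functions as well as the tight one.

\begin{theorem}\label{t:escape}
A semialgebraic decomposition function fails to be complete if and only if there are a nonempty set $S\subseteq\{1,\dots,2n\}$ and a number $p\ge0$ such that, for every $C>0$, some $v\in\RR^S$ satisfies
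\begin{align}
v\ge C\one,\qquad F_S(v,p\one)\ge Cv.\label{e:witness}
\end{align}
\end{theorem}
\begin{proof}
Suppose that such $S$ and $p$ exist. Choose a solution $v(r)$ of \eqref{e:witness} with $C=r$ that satisfies \eqref{e:puiseux}. Let $\dot r=r^2/W$ with $r(0)=r_0$ large, and put $u(t)=v(r(t))$. Then
\begin{align*}
\dot u\le r\,v(r)\le F_S(u,p\one),
\end{align*}
and $u$ becomes infinite at time $W/r_0$.

The solution of $\dot z=F(z)$ from $(p+1)\one$ stays above $p\one$ on some interval $[0,T]$ with $T>0$. Take $r_0>W/T$, and let $z$ be the solution from $R\one\in\mathcal{B}$, where $R\ge\max(p+1,\|v(r_0)\|)$. If $z$ existed on $[0,T]$, comparison would give $z\ge p\one$ there. Then $\dot z_S\ge F_S(z_S,p\one)$, and so $z_S\ge u$ on $[0,W/r_0)$. This is impossible, so $g$ is not complete.

Conversely, let a solution $z$ in $\mathcal{B}$ have the maximal interval $[0,T)$ with $T<\infty$. By \eqref{e:above}, the set $S$ of coordinates that are unbounded above is nonempty. Let $p\ge0$ bound the other coordinates from above, and put $H=F_S(\cdot,p\one)$. This map is cooperative, and $\dot z_S\le H(z_S)$.

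Suppose that \eqref{e:witness} has no solution for some $C>0$. Lemma \ref{l:descent}, applied to $H$, gives a nonempty set $V\subseteq S$ and a curve $v(r)\ge r\one$ with
\begin{align*}
H_V(v(r),p'\one)\le Cv(r)\quad\text{for all }p'.
\end{align*}
This condition is semialgebraic, so the curve can be chosen to satisfy \eqref{e:puiseux}. For large $r_0$, the function $u(t)=v(r_0e^{2Ct})$ then satisfies $u(0)\ge z_V(0)$ and
\begin{align*}
\dot u\ge Cu\ge H_V(u,p'\one)\quad\text{for all }p'.
\end{align*}
On each interval $[0,T']$ with $T'<T$, some $p'$ bounds $z$, so that $\dot z_V\le H_V(z_V,p'\one)$. Comparison gives $z_V\le u$ on $[0,T)$. Since $u$ is bounded on $[0,T]$, this contradicts $V\subseteq S$.
\end{proof}

\section{Polynomial Decomposition Functions}
Monotonicity on the whole space severely restricts the monomials of a polynomial. The first part of the next lemma is an analogue of the fact that nonnegative polynomials have even vertex exponents \cite{reznick78}.

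\begin{lemma}\label{l:monomials}
Let the polynomial $P(t,s_1,\dots,s_q)$ be increasing in each $s_j$ on all of $\RR^{1+q}$.
\begin{enumerate}
\item Every vertex monomial of $P$ is either a power of $t$ or of the form $t^as_j^b$ with $a$ even and $b$ odd.
\item If $P$ depends on $s_j$, then it contains a monomial $t^as_j^b$ with $b\ge1$.
\item If $P$ contains $t^as_j^b$ with $b\ge1$, then there is $c>0$ such that
\begin{align*}
P(t,s)\ge P(t,0)+c\,t^as_j^b
\end{align*}
for all sufficiently large $t$ and all $s\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the exponent $\alpha$ be the unique maximizer of a linear functional $w$ on the Newton polytope. As $r\to\infty$,
\begin{align*}
r^{-w^\top\alpha}P(r^{w_0}t,r^{w_1}s_1,\dots,r^{w_q}s_q)
\end{align*}
converges to the term of $P$ with exponent $\alpha$. This term is therefore increasing in each $s_j$. If it involves $s_j$, then its derivative in $s_j$ is a nonzero, nonnegative multiple of a monomial with even exponents. So the exponent of $s_j$ is odd and all other exponents are even. This cannot hold for two different indices $j$, which proves the first claim.

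The second claim follows by taking a vertex of the face on which the degree in $s_j$ is maximal.

For the third claim, note that $P(t,s)\ge P(t,s_je_j)$. The polynomial $\tau\mapsto P(t,\tau s_je_j)-P(t,0)$ increases from $0$, so its supremum norm on $[0,1]$ is its value at $\tau=1$. By equivalence of norms on polynomials of bounded degree, this value is at least a fixed positive multiple of the absolute value of the coefficient of $\tau^b$. That coefficient is $p_b(t)s_j^b$, where $p_b$ is a polynomial of degree at least $a$. The claim follows.
\end{proof}

Define the odd integers $m_i$ by
\begin{align*}
m_i=\max\{m\text{ odd}: m\le\max(1,\deg_t f_i(te_i))\}.
\end{align*}
The following theorem is the first main result of this paper.

\begin{theorem}\label{t:degree}
Let $g$ be a complete polynomial decomposition function for $f$. Let $I$ be a strongly connected component of the interaction graph, let $i\in I$, and put $M=\prod_{k\in I}m_k$. Then every monomial of $g_i$ has degree at most $M$ in $(x_I,y_I)$. The inequality is strict if the monomial contains any other variable.

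In particular, if $f$ is strongly connected, then
\begin{align}
\deg g\le m_1m_2\cdots m_n.\label{e:bound}
\end{align}
\end{theorem}
\begin{proof}
\emph{Step 1: $g_k$ has degree at most $m_k$ in $x_k$, for every $k$.} Suppose that this degree is $a\ge2$, and let $c$ be the coefficient of $z_k^a$ in $F_k$. It is a polynomial in the other coordinates. It is increasing, because it is the limit of $F_k/z_k^a$ as $z_k\to\infty$.

Theorem \ref{t:escape} with $S=\{k\}$ gives $c(p\one)\le0$ for all $p\ge0$, so $c\le0$ everywhere. An increasing polynomial that is bounded above is constant. Hence $c$ is a negative constant.

The coefficient of $z_{n+k}^a$ in $F_{n+k}$ is $(-1)^{a+1}c$. It is negative by the same argument, so $a$ is odd. Finally, as $t\to\infty$,
\begin{align*}
f_k(te_k)\le g_k(te_k,0)=c\,t^a+O(t^{a-1}).
\end{align*}
Thus $f_k(te_k)$ has degree at least $a$, and $a\le m_k$.

\emph{Step 2: monomials in two variables.} Let $g_i$ contain $x_i^as^b$, where $a$ is even, $b\ge1$, and $s\ne x_i$ is one of the variables $x_j,y_j$ with $j\in I$. By Step 1, $a\le m_i-1$. It will be shown that
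\begin{align}
b\le(m_i-a)M/m_i,\label{e:gain}
\end{align}
which implies $a+b\le M$.

Choose a simple path $i=k_0\to k_1\to\dots\to k_L=j$ in $I$, with $L=0$ if $j=i$. For $l\ge1$, the function $g_{k_l}$ depends on $x_{k_{l-1}}$ or on $y_{k_{l-1}}$. By Lemma \ref{l:monomials}(2), it contains a monomial that is a power of $x_{k_l}$ times a positive power of that variable.

Suppose that \eqref{e:gain} fails. Put $w_i=1$ and $w_{k_l}=\theta w_{k_{l-1}}/m_{k_l}$. If $\theta<1$ is close enough to $1$, then
\begin{align}
w_{k_{l-1}}>m_{k_l}w_{k_l},\qquad aw_i+bw_j>m_iw_i.\label{e:weights}
\end{align}
Let $S$ consist of the indices $k$ and $n+k$ for all $k$ on the path, and set $v_k=v_{n+k}=r^{w_k}$. Apply Lemma \ref{l:monomials}(3) to $F_k$ and the monomial selected above. Together with Step 1 and \eqref{e:weights}, it gives
\begin{align*}
F_k(v,0)\ge c\,r^{\gamma_k}-O(r^{m_kw_k}),\qquad \gamma_k>m_kw_k\ge w_k,
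\end{align*}
with $c>0$, for each $k$ on the path. The same bound holds for $F_{n+k}$, which has the same monomials as $F_k$ with the two halves of $z$ exchanged.

Hence $v_l\to\infty$ and $F_l(v,0)/v_l\to\infty$ for all $l\in S$ as $r\to\infty$. By Theorem \ref{t:escape} with $p=0$, $g$ is not complete. This contradiction proves \eqref{e:gain}.

\emph{Step 3: all monomials.} Assign to each monomial of $g_i$ the pair formed by its degree in $(x_I,y_I)$ and its degree in the other variables. The lexicographically largest pair is attained on a face of the Newton polytope, and hence by a vertex monomial. By Lemma \ref{l:monomials}(1), there are three possibilities.
\begin{enumerate}
\item The monomial is $x_i^a$. Its pair is $(a,0)$ with $a\le M$, by Step 1.
\item It is $x_i^as^b$ with $a$ even and $s$ indexed in $I$. Its pair is $(a+b,0)$ with $a+b\le M$, by Step 2.
\item It is $x_i^as^b$ with $a$ even and $s$ indexed outside $I$. Its pair is $(a,b)$ with $a\le m_i-1<M$.
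\end{enumerate}
In each case the pair is lexicographically at most $(M,0)$, which is the assertion.
\end{proof}

Condition \eqref{e:gain} limits a product of exponents around a cycle, as do the classical blow-up criteria for weakly coupled systems \cite{eh}. Lemma \ref{l:monomials} is what makes such a cycle appear in every polynomial decomposition function of high degree. The bound \eqref{e:bound} is attained in \S\ref{s:sharp}.

Call $f$ an \emph{affine cascade} if, for each strongly connected component $I$ and each $i\in I$, the polynomial $f_i$ is the sum of a linear function of $x_I$ and a polynomial in the other variables. The following corollary covers all quadratic and all multi-affine systems.

\begin{corollary}\label{c:quadratic}
Suppose that $\deg_t f_i(te_i)\le2$ for all $i$. Then $f$ has a complete polynomial decomposition function if and only if it is an affine cascade.
\end{corollary}
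\begin{proof}
All $m_i$ equal $1$, so necessity follows from Theorem \ref{t:degree} by setting $y=x$. Conversely, write $f_i=\sum_{j\in I}A_{ij}x_j+h_i$, where $h_i$ depends only on components upstream of $I$. By \cite[Theorem 2]{tahir}, $h_i$ has a global polynomial decomposition function in those variables. Add to it
\begin{align*}
A_{ii}x_i+\sum_{j\in I\setminus\{i\}}(A_{ij}^+x_j-A_{ij}^-y_j).
\end{align*}
The resulting embedding is a cascade of linear systems with inputs, so it is forward complete.
\end{proof}

For instance, every polynomial decomposition function of the Lorenz system has a box that escapes in finite time. The next corollary shows that completeness and tightness are in conflict.

\begin{corollary}\label{c:conflict}
Let $f$ be strongly connected. Let $X$ be a box in whose interior some $\partial f_i/\partial x_j$ with $j\ne i$ takes both signs. Then there is $\delta>0$ such that no complete polynomial decomposition function is within $\delta$ of $g^*$ on the set $D=\{(x,y)\in X\times X:y\le x\}$.
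\end{corollary}
\begin{proof}
Otherwise, by \eqref{e:bound}, $g_i^*$ is a uniform limit on $D$ of polynomials of bounded degree. It then agrees with a polynomial on $D$. By Lemma \ref{l:slopes}, $g_i^*$ is independent of $y_j$ near a diagonal point where $\partial f_i/\partial x_j>0$, and strictly decreasing in $y_j$ near one where $\partial f_i/\partial x_j<0$. No polynomial has both properties.
\end{proof}

\subsection{Global stability and decidability}
The absence of expanding boxes is the familiar small-gain condition for cooperative systems \cite{drw,rkw}. For strongly connected polynomial embeddings, it is sufficient without any further growth assumption.

\begin{theorem}\label{t:gas}
Let $f$ be strongly connected.
\begin{enumerate}
\item If $f(0)=0$, then a polynomial decomposition function is stable if and only if it has no expanding box.
\item There is an algorithm which, given such an $f$ with rational coefficients, decides whether $f$ has a complete polynomial decomposition function and whether it has a stable one.
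\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in the first claim is Lemma \ref{l:stable}(1). For sufficiency, call an index set $V$ \emph{closed} if $F_V$ depends only on $z_V$. Let $V$ be a minimal nonempty closed set, and let $V'$ be its image under the exchange $k\leftrightarrow n+k$. Then $V'$ is also minimal closed, so $V$ and $V'$ are equal or disjoint. No edge of the interaction graph enters the set $(V\cup V')\cap\{1,\dots,n\}$ from outside. By strong connectivity, $V\cup V'$ contains every index.

No $v\ge\one$ satisfies $F_V(v)\ge0$, since $(v,0)$ would be an expanding box by \eqref{e:face}. Apply Lemma \ref{l:descent} to $F_V$ with $C=0$. It gives a nonempty set $U\subseteq V$ and arbitrarily large $v\in\RR^U$ with $F_U(v,p\one)\le0$ for all $p$. By Lemma \ref{l:monomials}(2) and (3), this is possible only if $U$ is closed. Thus $U=V$.

The same argument applies to $V'$. Hence, for every $a$, some $z\ge a\one$ satisfies $F(z)\le0$. A nonzero zero of $F$ in $\{z\ge0\}$ would be an expanding box, so Lemma \ref{l:stable}(2) applies.

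For the second claim, Theorem \ref{t:degree} leaves only finitely many unknown coefficients of $g$. Definition \ref{d:mm}, the criterion of Theorem \ref{t:escape}, and the absence of expanding boxes are first-order conditions on these coefficients. Both questions are therefore sentences over the ordered field $\RR$.
\end{proof}

\section{Decomposition Functions with Denominators}
Step 2 of the proof of Theorem \ref{t:degree} suggests a remedy. A high power of $x_j$ in $g_i$ need not cause escape if it is divided by a comparable power of $x_i$. Accordingly, a decomposition function is said to have \emph{Gram form of order $\nu$} if
\begin{align}
g_i(x,y)=\frac{P_i(x,y)}{(1+x_i^2)^\nu},\label{e:gram}
\end{align}
where $P_i$ is a polynomial independent of $y_i$, and $\partial P_i/\partial x_j$ and $-\partial P_i/\partial y_j$ are SOS for all $j\ne i$. For fixed $\nu$ and a fixed degree of $P$, these conditions and the identity $g(x,x)=f(x)$ are semidefinite constraints on the coefficients.

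The construction starts with an approximation on a bounded set.

\begin{lemma}\label{l:density}
Let $h$ be a polynomial on $\RR^q$ and let $\Lambda,\varepsilon>0$. There is a polynomial $G(\xi,\eta)$ such that $G(\xi,\xi)=h(\xi)$, all $\partial G/\partial\xi_j$ and $-\partial G/\partial\eta_j$ are SOS, and
\begin{align*}
|G-h^*|\le\varepsilon\|\xi-\eta\|\quad\text{on }[-\Lambda,\Lambda]^{2q}.
\end{align*}
\end{lemma}
\begin{proof}
Call $\partial/\partial\xi_j$ and $-\partial/\partial\eta_j$ the \emph{signed derivatives}, and put $w=\|\xi-\eta\|$. Choose linearly independent linear forms $u_1,\dots,u_{2q}$ in $(\xi,\eta)$ whose signed derivatives are all positive and which satisfy $|u_l|\le\frac12$ on $[-\Lambda,\Lambda]^{2q}$. Let $Q$ be a cube centered at $0$ that contains the set $\{\|u\|\le1\}$. The implied constants below do not depend on the parameter $\sigma\in(0,1]$.

Convolve $h^*$ with a smooth probability density supported in a ball of radius $\sigma$ about $0$. Approximate the result by a polynomial $G_1$, with error at most $\sigma$ in $C^1(Q)$. By Lemma \ref{l:slopes}, the signed derivatives of $G_1$ are at least $-\sigma$ on $Q$. Moreover, on $Q$,
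\begin{align*}
G_1&=h^*+O(\sigma),\\
\partial G_1/\partial\xi_j&=(\partial_jh(\xi))^++O(w+\sigma),\\
-\partial G_1/\partial\eta_j&=(\partial_jh(\xi))^-+O(w+\sigma).
\end{align*}
Hence $e(\xi)=h(\xi)-G_1(\xi,\xi)$ and its gradient are $O(\sigma)$. For a suitable constant $K$, the polynomial
\begin{align*}
G_2=G_1+e(\xi)+K\sigma\sum_j(\xi_j-\eta_j)
\end{align*}
equals $h$ on the diagonal and has signed derivatives at least $\sigma$ on $Q$.

The difference $G_2-h^*$ is $O(\sigma)$. It vanishes at $\eta=\xi$ and has slope $O(w+\sigma)$ in $\eta$, so it is also $O(w(w+\sigma))$. Using the first bound when $w\ge\sqrt\sigma$ and the second otherwise shows that it is $O(\sqrt\sigma\,w)$. Fix $\sigma$ so that $|G_2-h^*|\le\varepsilon w/2$.

Now let $H=\sum_lu_l^{2M+1}$ and
\begin{align*}
G(\xi,\eta)=G_2(\xi,\eta)+H(\xi,\eta)-H(\eta,\xi).
\end{align*}
The signed derivatives of $-H(\eta,\xi)$ are SOS. Each signed derivative of $H(\xi,\eta)$ has the form $\sum_lc_lu_l^{2M}$, where all $c_l\ge\sigma$ once $M$ is large. Proposition \ref{p:ln}, applied in the coordinates $u$, shows that the signed derivatives of $G_2+H$ are SOS for large $M$. Finally, $G-G_2$ vanishes on the diagonal, and its gradient on $[-\Lambda,\Lambda]^{2q}$ is $O(M4^{-M})$. So $|G-G_2|\le\varepsilon w/2$ there for large $M$.
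\end{proof}

Homogenization turns this into an approximation that holds on boxes of every size, provided that their proportions are bounded.

\begin{theorem}\label{t:approx}
Let $d_i\ge\deg f_i$ be odd integers and let $\Lambda\ge1$ and $\varepsilon>0$. Then $f$ has a decomposition function of Gram form, of some order $\nu$, such that
\begin{align}
|g_i(x,y)-g_i^*(x,y)|\le\varepsilon\langle x_i\rangle^{d_i-1}\|x-y\|\label{e:approx}
\end{align}
whenever $\|x\|,\|y\|\le\Lambda\langle x_i\rangle$.
\end{theorem}
\begin{proof}
Fix $i$. Let $h$ be the form of degree $d_i$ on $\RR^{1+n}$ with $h(1,x)=f_i(x)$, and let $G$ be given by Lemma \ref{l:density}. Since $h$ is odd, $h^*(-\xi,-\eta)=-h^*(\xi,\eta)$. Hence $-G(-\xi,-\eta)$ has all the properties listed in the lemma. After averaging, $G$ can be assumed to be odd.

Put $\rho=\langle x_i\rangle$ and define
\begin{align*}
g_i(x,y)=\rho^{d_i}\,G\!\left(\frac{(1,x)}{\rho},\frac{(1,y^{[i]})}{\rho}\right).
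\end{align*}
By homogeneity, $g_i(x,x)=f_i(x)$, and the same formula with $h^*$ in place of $G$ gives $g_i^*$. This proves \eqref{e:approx}. Every monomial of $G$ has odd degree, so only even powers of $\rho$ occur. Thus $g_i$ has the form \eqref{e:gram} for all large $\nu$.

It remains to check the SOS conditions. A signed derivative of $G$ is an even polynomial of the form $\sum_lp_l^2$. It equals its own even part, which is the sum of the squares of the even and odd parts of the $p_l$. After the above substitution, each of these squares is the square of a polynomial in $(x,y)$ divided by a power of $1+x_i^2$. For $j\ne i$, the corresponding signed derivative of $P_i$ is this sum multiplied by $\rho^{2\nu+d_i-1}$. It is SOS for large $\nu$, because $1+x_i^2$ is SOS. A common $\nu$ can be used for all $i$.
\end{proof}

The following converse theorem is the second main result. When the degrees $d_i=\deg f_i$ are odd, the margin of stability is measured by the polynomial field $\pi$ with
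\begin{align*}
\pi_i(x)=x_i\langle x_i\rangle^{d_i-1}.
\end{align*}

\begin{theorem}\label{t:converse}
Let $f(0)=0$ and let each $d_i=\deg f_i$ be odd. Suppose that, for some $\delta>0$, the field $f+\delta\pi$ has a stable decomposition function of any kind. Then $f$ has a stable decomposition function of Gram form. In fact, the function in Theorem \ref{t:approx} is stable whenever $\Lambda$ is large enough and $\varepsilon$ is small enough.
\end{theorem}
\begin{proof}
Put $d_{n+i}=d_i$. The tight decomposition function of $f+\delta\pi$ is $g^*(x,y)+\delta\pi(x)$. By \eqref{e:tightest} and Lemma \ref{l:stable}(1), it has no expanding box. In view of \eqref{e:face}, every nonzero $z\ge0$ has an index $k$ with
\begin{align}
z_k>0,\qquad F_k^*(z)<-\delta z_k\langle z_k\rangle^{d_k-1}.\label{e:margin}
\end{align}

\emph{Step 1: two rays of shrinking boxes.} The limits
\begin{align*}
F_k^\infty(z)=\lim_{r\to\infty}\frac{F_k^*(rz)}{r^{d_k}},\qquad
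F_k^0(z)=\lim_{r\downarrow0}\frac{F_k^*(rz)}{r}
\end{align*}
are the tight embedding fields of the leading forms of the $f_i$ and of their linear parts. In particular, they are continuous. Apply \eqref{e:margin} to $rz$ and let $r\to\infty$ along a sequence on which $k$ is constant. This shows that the relatively open sets
\begin{align*}
O_k=\{z:z_k>0,\ F_k^\infty(z)<0\}
\end{align*}
cover the standard simplex. By the Knaster--Kuratowski--Mazurkiewicz lemma, used here as in small-gain theory \cite{drw}, they have a common point $v$. Thus $v\gg0$ and $F^\infty(v)\ll0$. Likewise, the simplex contains a point $u\gg0$ with $F^0(u)\ll0$.

It follows that there are $c>0$ and $0<r_0\le1\le r_1$ such that, for all $k$,
\begin{align*}
F_k^*(rv)&\le-c\,r^{d_k}&&\text{for }r\ge r_1,\\
F_k^*(ru)&\le-c\,r&&\text{for }0<r\le r_0.
\end{align*}
The set $Z=\{0\le z\le r_1v\}\setminus\{z\ll r_0u\}$ is compact and does not contain $0$. By \eqref{e:margin}, $F^*$ has no zero on $Z$.

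\emph{Step 2: approximation.} Let $\Lambda\ge\max(r_1,1/\min_kv_k)$, and take $g$ from Theorem \ref{t:approx}. Every $z$ on the two ray segments or in $Z$ satisfies $\|z\|\le\Lambda\langle z_k\rangle$ for all $k$. At these points, \eqref{e:approx} gives
\begin{align*}
|F_k(z)-F_k^*(z)|\le2\varepsilon\langle z_k\rangle^{d_k-1}\|z\|.
\end{align*}
For small $\varepsilon$, it follows that $F(rv)\ll0$ for all $r\ge r_1$, that $F(ru)\ll0$ for all $0<r\le r_0$, and that $F$ has no zero on $Z$.

\emph{Step 3: stability.} Suppose that $F(z)=0$ for some nonzero $z\ge0$. Let $r$ be the least number with $z\le rv$. Then $z_k=rv_k$ for some $k$, so $F_k(rv)\ge F_k(z)=0$ and $r<r_1$. In the same way, the least $r$ with $z\le ru$ exceeds $r_0$. Hence $z\in Z$, which is a contradiction. Both hypotheses of Lemma \ref{l:stable}(2) now hold, so $g$ is stable.
\end{proof}

\begin{remark}
Fix integers $d_i\ge1$ and consider the space of fields with $f(0)=0$ and $\deg f_i\le d_i$. Theorem \ref{t:converse} applies to every interior point of the set of fields that have a stable decomposition function. Indeed, if $f_i(te_i)$ has even degree, or odd degree and a positive leading coefficient, then $te_i$ or $te_{n+i}$ is an expanding box for large $t$. Perturbing the coefficient of $x_i^{d_i}$ therefore shows that, at an interior point, $d_i$ is odd and equal to $\deg f_i$.
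\end{remark}

\begin{remark}
Let $f$ be strongly connected and let $g$ in \eqref{e:gram} be stable. Then $P$ is a polynomial decomposition function for the field with components $(1+x_i^2)^\nu f_i$, and it has no expanding box. Theorems \ref{t:gas} and \ref{t:degree} give $\deg P\le\prod_i(m_i+2\nu)$. Each order $\nu$ is thus a finite-dimensional search.
\end{remark}

\section{Examples}
Three examples are given. They show that the denominators and the margin in Theorem \ref{t:converse} are needed and that Theorem \ref{t:degree} is sharp.

\subsection{Example 1: Denominators are necessary}
Consider the strongly connected system
\begin{align}
\dot x_1=-x_1-x_1^3+\kappa x_2^2,\qquad \dot x_2=x_1-x_2,\label{e:planar}
\end{align}
where $44/23\le\kappa<2$. Here $\pi=(x_1+x_1^3,\,x_2)$. Choose $\delta\in(0,\frac12)$ with $\kappa<2(1-\delta)^3$, and consider the tight embedding of $f+\delta\pi$.

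In an expanding box, the conditions on the lower faces force $\ux_1=0$ and then $\ux_2=0$. The conditions on the upper faces give $(1-\delta)\ox_2\le\ox_1$ and
\begin{align*}
2(1-\delta)^3\ox_1^2\le(1-\delta)^3(\ox_1+\ox_1^3)\le\kappa\,\ox_1^2.
\end{align*}
So $\ox=0$, and there is no expanding box. On the box $[-r,r]\times[-2r,2r]$, the embedding field is nonpositive for large $r$. By Lemma \ref{l:stable} and Theorem \ref{t:converse}, system \eqref{e:planar} has a stable decomposition function of Gram form.

Now let $g$ be any complete polynomial decomposition function for \eqref{e:planar}. Since $m_1=3$ and $m_2=1$, its degree is at most $3$. The polynomial
\begin{align*}
\varphi(s)=g_1\big((1,1),(1,s)\big)
\end{align*}
is decreasing on $\RR$, with $\varphi(1)=\kappa-2$ and $\varphi(-2)\ge f_1(1,-2)=4\kappa-2$.

The nonnegative quadratic $-\varphi'$ has a positive semidefinite Gram matrix in the basis $1,\sqrt3(2s-1)$. This basis is orthonormal on $[0,1]$, so the trace of the matrix is $\varphi(0)-\varphi(1)$. Therefore
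\begin{align*}
-\varphi'(s)\le\big(1+3(2s-1)^2\big)\big(\varphi(0)-\varphi(1)\big).
\end{align*}
Integrating over $[-2,1]$ gives $3\kappa\le66(\varphi(0)-\varphi(1))$. Hence
\begin{align*}
g_1(\one,0)\ge\varphi(0)\ge\tfrac{23}{22}\kappa-2\ge0.
\end{align*}
Also, $g_2(\one,0)\ge f_2(\one)=0$. By \eqref{e:face}, $[0,1]^2$ is an expanding box.

Thus, for every polynomial decomposition function of \eqref{e:planar}, either some box escapes in finite time or the box $[0,1]^2$ never shrinks.

\subsection{Example 2: The margin is necessary}
Consider the following variant of the system in \cite{akp}, whose components have odd degree:
\begin{align*}
\dot x_1=-x_1+x_1x_2^2,\qquad\dot x_2=-x_2.
\end{align*}
In the tight embedding, both endpoints of the $x_2$ interval are bounded in absolute value by $Re^{-t}$, where $R=\|z(0)\|$. Both endpoints of the $x_1$ interval are then bounded by $Re^{R^2/2}e^{-t}$. So $g^*$ is stable.

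Let $g$ be any rational decomposition function whose denominators have no real zeros. The rational function
\begin{align*}
\varphi(t)=g_1\big((t,1),(t,-1)\big)
\end{align*}
satisfies $\varphi(t)\ge\max(f_1(t,1),f_1(t,0))=\max(0,-t)$. If $\varphi(t)=ct+O(1)$ at infinity, then both $c\ge0$ and $c\le-1$, which is impossible. Hence $\varphi$ grows at least quadratically.

For $t\ge-1$, $F_1(t,\one)\ge\varphi(t)$. Theorem \ref{t:escape} with $S=\{1\}$ and $p=1$ shows that $g$ is not even complete. So Theorem \ref{t:converse} is false with $\delta=0$.

\subsection{Example 3: The degree bound is attained}\label{s:sharp}
Let $n\ge2$, let $m_1,\dots,m_n$ be positive odd integers with product $M$, and consider the ring
\begin{align*}
f_i(x)=-2x_i-2x_i^{m_i}+x_{i-1},\qquad x_0=x_n.
\end{align*}
Take $g_i(x,y)=f_i(x)$ for $i\ge2$ and
\begin{align*}
g_1(x,y)=f_1(x)+\tfrac12(x_n^M-y_n^M).
\end{align*}
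This is a decomposition function of degree $M$.

Suppose that $z\ge0$ and $F(z)\ge0$, and put $\rho_i=\max(z_i,z_{n+i})$. For $i\ge2$, one has $2\rho_i+2\rho_i^{m_i}\le\rho_{i-1}$. Hence $\rho_n\le\rho_1$ and $\rho_n^M\le\rho_1^{m_1}$. The condition for $i=1$ then gives
\begin{align*}
2\rho_1+2\rho_1^{m_1}\le\rho_n+\rho_n^M\le\rho_1+\rho_1^{m_1}.
\end{align*}
So $z=0$. By Theorem \ref{t:gas}, $g$ is stable, and equality holds in \eqref{e:bound}.

\section{Conclusions}
For a strongly connected polynomial system, only a finite-dimensional family of polynomial decomposition functions can avoid finite escape. Whether this family contains a complete or a stable member is decidable. It can fail to contain a stable one even when the tight decomposition function is stable with a margin. Dividing the $i$th component by a power of $1+x_i^2$ recovers every such case for fields whose components have odd degree, and monotonicity is still certified by Gram matrices.

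Several questions remain. The decision procedure relies on quantifier elimination and is not claimed to be efficient, and the proof of Theorem \ref{t:converse} gives no explicit bound on $\nu$. It is also open whether Theorem \ref{t:gas}(2) extends to arbitrary interaction graphs, since Theorem \ref{t:degree} does not bound the degree in upstream variables.

\end{document}
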